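\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\Cavg}{\mathcal C_{\rm avg}}
\newcommand{\Cmax}{\mathcal C_{\max}}

\begin{document}

\title{On the maximal-error capacity of asynchronous multiple access and random access multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete memoryless channel on which $N$ sources multicast
to $M$ destinations with random, unknown codeword offsets. Shrader and
Ephremides found the capacity region for $N=M=2$ and uniform offsets,
with the error probability averaged over the messages. We show that
their region, and its extension to all $N$ and $M$, is achieved by
deterministic codes under the maximal-error criterion: the error
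probability, taken over the offsets and the noise only, vanishes
uniformly over all message sequences. For synchronous channels the
corresponding statement is false, by an example of Dueck. More
generally, we prove that the maximal-error and average-error regions
coincide for all channels if and only if the probability of the most
likely value of each relative offset tends to zero. In particular,
independent offsets that are uniform on $b$ values, with $b\to\infty$
sublinearly in the blocklength, make the whole synchronous
average-error region achievable under maximal error. In both uniform
models the maximal error at rates strictly inside the region is
$O(1/b)$, where $b$ is the number of offset values, and we give a
channel for which this order is optimal.
\end{abstract}

\section{Introduction}

When a code is called reliable, for which messages is it reliable? One
may ask that the error probability be small on average over uniformly
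chosen messages, or that it be small for every message. The second
requirement, the {\it maximal-error} criterion, makes no assumption
about the data. With a single sender the two lead to the same capacity,
since the worse half of the codewords can be discarded at a cost of one
bit.

For {\it multiuser systems} this argument breaks down, because the
well-decoded message pairs need not contain a large product set. Dueck
\cite{Dueck} gave a multiple access channel whose maximal-error
capacity region is strictly smaller than its average-error region. To
our knowledge the maximal-error region of the general synchronous
channel is still unknown. The gap can be closed by giving the encoders
an extra resource, such as private randomness \cite{CK,Cai}, feedback
from a noisy channel \cite{Cai}, or low-rate links from a node that
knows the messages \cite{NEL}.

In a random access system the sources have no common clock, and their
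codewords arrive with unknown offsets. Cover, McEliece and Posner
\cite{CMP} showed that offsets sublinear in the blocklength leave the
capacity region unchanged. Poltyrev \cite{Poltyrev} and Hui and Humblet
\cite{HH} showed that unrestricted offsets remove the convex hull
operation. Shrader and Ephremides \cite[Theorem 1]{SE} extended the
latter result to two sources and two destinations, giving an
asynchronous counterpart of Ahlswede's theorem \cite{Ahlswede74}, and
derived from it the capacity region of random access multicast. Farkas
and K\'oi \cite{FK} introduced general offset distributions and proved
a converse that covers all of them. Each of these results averages the
error over the messages; the ``maximal error'' of \cite{FK} is a
maximum over offsets of such an average. Guarantees for every message
are known for special channels, notably the collision channel
\cite{MM}. Asynchrony has also been found to help with error exponents
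\cite{FKexp} and with unsourced access \cite{FLNP}.

In this work we show that random offsets close Dueck's gap. We keep the
model of \cite{SE}, in which the encoders are deterministic, there is
no feedback, and no node is told the offsets. The error probability is
still averaged over the offsets and the noise, but it must now be small
for every sequence of messages. We prove that the region of
\cite[Theorem 1]{SE} remains achievable, for any number of sources and
destinations. We also determine exactly which offset distributions make
the two error criteria equivalent for all discrete memoryless channels:
the probability of the most likely value of each relative offset must
tend to zero. Thus a timing jitter whose range grows arbitrarily slowly
can strictly enlarge the maximal-error region.

These results come from a code for which each message sequence has only
a bounded number of troublesome relative offsets. The usual argument
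for randomized encoders assigns many independent codewords to each
message. It does not apply here, since an offset supplies only shifts
of one codeword. Our proof instead borrows a sampling idea of Katz and
Trevisan \cite{KT} from the theory of locally decodable codes, and
combines it with the sunflower lemma \cite{ER} and a variant of
Ahlswede's elimination technique \cite{Ahlswede78}.

\section{System model}

There are $N\ge2$ sources, indexed by $n$ or $k$, and $M\ge1$
destinations, indexed by $m$. Time is slotted. The input alphabets
$\mathcal X_n$ and the output alphabets are finite, and destination $m$
sees a memoryless channel $W_m(y|x_1,\dots,x_N)$. Logarithms are to
base 2. For a set $S$ of sources we write $R(S)=\sum_{n\in S}R_n$.

A code of blocklength $L$ and rates $R=(R_1,\dots,R_N)$ gives source
$n$ a set of $\lceil2^{LR_n}\rceil$ messages. Message $j$ has a fixed
codeword with symbols $x_n(j,i)$, $0\le i<L$. Source $n$ sends the
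codewords of its messages $j_n^t$, $t\in\mathbb Z$, back to back. We
call $(n,t)$ a {\it block} and $\bj=(j_n^t)$ the {\it message array}.

Destination $m$ sees the sources with a random offset vector
$D_m=(D_{1m},\dots,D_{Nm})$ in $\{0,\dots,L-1\}^N$, which is
independent of the messages and fixed over time. (A delay by whole
codewords only relabels the messages.) When $D_m=d$, the input of
source $n$ to $W_m$ in slot $s$ is
\[
x_n(j_n^t,i),\qquad\text{where } s-d_n=tL+i,\quad 0\le i<L .
\]
Following \cite{FK}, we call the collection of the laws of the $D_m$,
for all $L$, a {\it delay system}. The code may depend on these laws
but not on the offsets themselves. Destination $m$ estimates
$(j_1^0,\dots,j_N^0)$ from its outputs in finitely many slots, and uses
the same rule, shifted by $tL$, for the messages with index $t$.

Let $P_e(\bj)$ be the probability, over offsets and noise, that some
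destination misestimates some $j_n^0$ when $\bj$ is sent. Define
\[
P_{\rm avg}=E[P_e(\mathbf J)],\qquad P_{\max}=\max_{\bj}P_e(\bj),
\]
where the entries of $\mathbf J$ are independent and uniform. The
capacity regions $\Cavg$ and $\Cmax$ are the closures of the sets of
rates for which there are codes with $P_{\rm avg}\to0$ and
$P_{\max}\to0$, respectively, as $L\to\infty$. Clearly
$\Cmax\subseteq\Cavg$. Finally, let
\[
\rho_L=\max_m\ \max_{n\ne k}\ \max_{c\in\mathbb Z}\ \Pr\{D_{nm}-D_{km}=c\}.
\]
The delay system is {\it diffuse} if $\rho_L\to0$.

\section{Shannon capacity region}

We state the results first for a general channel and then for the
random access channel.

\subsection{Discrete memoryless channel}

\begin{theorem}\label{thm:main}
Fix a delay system.
\begin{enumerate}
\item[(a)] If it is diffuse, then $\Cmax=\Cavg$ for every discrete
memoryless channel.
\item[(b)] If it is not diffuse, then $\Cmax\ne\Cavg$ for some
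deterministic channel.
\end{enumerate}
\end{theorem}

For uniform offsets the common region has a single-letter form.

\begin{cor}\label{cor:uniform}
For each $m$, let $D_{1m},\dots,D_{Nm}$ be independent and uniform on
$\{0,\dots,b_L-1\}$.
\begin{enumerate}
\item[(a)] If $b_L=L$, then $\Cmax$ is the set of $R\ge0$ such that
\[
R(S)\le I(X_S;Y_m|X_{S^c})\qquad\text{for all $S$ and $m$}
\]
for some independent $X_1,\dots,X_N$.
\item[(b)] If $b_L\to\infty$ and $b_L/L\to0$, then $\Cmax$ is the
closure of the set of $R\ge0$ such that
\[
R(S)\le I(X_S;Y_m|X_{S^c},U)\qquad\text{for all $S$ and $m$}
\]
for some finite-valued $U$ and some $X_1,\dots,X_N$ that are
independent given $U$.
\end{enumerate}
In either case, if $R$ satisfies the displayed inequalities and
$0<\lambda<1$, then the rates $(1-\lambda)R$ are achieved with
$P_{\max}=O(1/b_L)$.
\end{cor}

For $N=M=2$, part (a) is Theorem 1 of \cite{SE} with maximal error in
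place of average error. The region in part (b) is the average-error
region of the synchronous channel. Theorem \ref{thm:main}(a) and
Corollary \ref{cor:uniform} are proved in Section \ref{sec:diffuse}.
Theorem \ref{thm:main}(b) and the optimality of the order $1/b_L$ are
proved in Section \ref{sec:atom}.

\subsection{Random access system}

In the random access channel of \cite{SE}, a source either is idle or
sends a packet of $u$ bits. Suppose the set $A$ of sources transmits.
Destination $m$ then receives the packet of $n\in A$ with probability
$q_{n|A}^{(m)}$, and the pattern of receptions is independent of the
packet contents. For each source the destination observes the packet,
an erasure symbol, or an idle symbol. For $p\in[0,1]^N$ put
\[
\mu_{nm}(p)=\sum_{A\ni n}q_{n|A}^{(m)}\prod_{k\in A}p_k\prod_{k\notin A}(1-p_k).
\]

\begin{cor}\label{cor:ra}
With the offsets of Corollary \ref{cor:uniform}(a), the maximal-error
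region in packets per slot, $\Cmax/u$, converges as $u\to\infty$ to the
set of $R\ge0$ such that
\[
R_n\le\min_m\mu_{nm}(p),\qquad n=1,\dots,N,
\]
for some $p\in[0,1]^N$.
\end{cor}

\begin{IEEEproof}
Take independent inputs with source $n$ active with probability $p_n$.
The pattern of idle, erased and received symbols has at most $3^N$
values, so $I(X_n;Y_m|X_{\{n\}^c})\le u\mu_{nm}(p)+N\log3$. If the
packet contents are uniform, conditioning on the set of active sources
gives $I(X_S;Y_m|X_{S^c})\ge u\sum_{n\in S}\mu_{nm}(p)$. Now apply
Corollary \ref{cor:uniform}(a) and divide by $u$.
\end{IEEEproof}

\section{Maximal error: diffuse offsets}\label{sec:diffuse}

A {\it profile} $P$ assigns a distribution $P_{n,i}$ on $\mathcal X_n$
to each source $n$ and each position $i$, read modulo $L$. Define
\[
I_{m,S}(P,d)=\frac1L\sum_{s=0}^{L-1}I\big(X_S(s);Y_m(s)\,\big|\,X_{S^c}(s)\big),
\]
where the inputs $X_n(s)\sim P_{n,s-d_n}$ are independent over $n$.
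Given rates $R$ and a margin $\gamma>0$, let
$\mathcal N_+=\{n:R_n>0\}$. Call $d$ {\it admissible} for destination
$m$ if
\[
I_{m,S}(P,d)\ge R(S)+\gamma\qquad\text{for all nonempty }S\subseteq\mathcal N_+ .
\]
The following coding theorem is the main step. It is proved in Appendix
\ref{app:code}.

\begin{theorem}\label{thm:code}
There are positive constants $K,T,\delta,L_0$, depending only on the
channel, $R$ and $\gamma$, with the following property. For every
$L\ge L_0$ and every profile $P$ there is a code of rates $R$ whose
decoders observe $2TL$ slots. For every message array $\bj$ and every
$m$ there is a set $\Delta$ of at most $K$ integers such that, when
$\bj$ is sent, destination $m$ errs with probability at most
$2^{-\delta L}$ at every admissible $d$ satisfying
\[
d_n-d_k\notin\Delta\qquad\text{for all }n\ne k .
\]
\end{theorem}

By the union bound, this code satisfies
\begin{equation}\label{eq:pmax}
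P_{\max}\le\sum_m\Pr\{D_m\text{ is not admissible for }m\}
+M\big(N^2K\rho_L+2^{-\delta L}\big).
\end{equation}
A suitable profile can be read off from any code with small average
error. The next lemma is a fixed-offset form of the converse in
\cite[Theorem 1]{FK}.

\begin{lemma}\label{lem:fano}
Given a code of rates $R$, let $P_{n,i}$ be the law of $x_n(J,i)$ for a
uniform message $J$. Let $\epsilon_m(d)$ be the average error
probability at destination $m$ when $D_m=d$. Then
\[
I_{m,S}(P,d)\ge(1-\epsilon_m(d))R(S)-1/L\qquad\text{for all }S.
\]
\end{lemma}

\begin{IEEEproof}
Let $J$ consist of the messages $J_n^t$ with $n\in S$ and $0\le t<r$,
and let $J'$ consist of all other messages. Fano's inequality, applied
for each $t$, gives
\[
I(J;Y_m|J')\ge r\big[(1-\epsilon_m(d))LR(S)-1\big].
\]
Only the slots $0\le s<(r+1)L$ are affected by $J$, and $J'$ determines
the inputs of the sources outside $S$. Since the channel is memoryless,
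\[
I(J;Y_m|J')\le\sum_{s=0}^{(r+1)L-1}
\big[H(Y_m(s)|X_{S^c}(s))-H(Y_m(s)|X(s))\big]=(r+1)L\,I_{m,S}(P,d).
\]
Divide by $rL$ and let $r\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
Suppose that codes of rates $R\ne0$ have $P_{\rm avg}=\epsilon_L\to0$,
and take their profiles from Lemma \ref{lem:fano}. By Markov's
inequality, $\epsilon_m(D_m)\le\sqrt{\epsilon_L}$ with probability at
least $1-\sqrt{\epsilon_L}$. Fix $0<\lambda<1$ and put
\begin{equation}\label{eq:gamma}
\gamma=\tfrac12\lambda\min_{n\in\mathcal N_+}R_n .
\end{equation}
For large $L$, Lemma \ref{lem:fano} shows that every $d$ with
$\epsilon_m(d)\le\sqrt{\epsilon_L}$ is admissible for the rates
$(1-\lambda)R$. By (\ref{eq:pmax}) these rates are achievable with
$P_{\max}\to0$. Let $\lambda\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:uniform}]
For independent inputs, $I(X_S;Y_m|X_{S^c})$ is concave in the law of
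each input separately. Average Lemma \ref{lem:fano} over the
independent offsets and apply Jensen's inequality to one source at a
time. This gives
\[
(1-P_{\rm avg})R(S)-1/L\le I(X_S;Y_m|X_{S^c},U),
\]
where $U$ is uniform on $\{0,\dots,L-1\}$ and, given $U=s$, the inputs
are independent with laws $b_L^{-1}\sum_{0\le e<b_L}P_{n,s-e}$. These
laws do not depend on $m$, and when $b_L=L$ they do not depend on $s$.
The set in (a) is compact, so both converses follow.

For achievability in (a), use a profile that is constant in $i$. In
(b), divide the positions into one interval for each value of $U$, with
length within 1 of $L$ times its probability, and use the corresponding
conditional input laws there. In all but $O(b_L)=o(L)$ slots of a
period, all sources are in the same interval. In either case, for large
$L$ every possible offset vector is admissible for the rates
$(1-\lambda)R$ with the margin (\ref{eq:gamma}). Since
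$\rho_L=1/b_L\ge1/L$, (\ref{eq:pmax}) gives $P_{\max}=O(1/b_L)$.
\end{IEEEproof}

\section{Maximal error: concentrated offsets}\label{sec:atom}

We now show that the exceptional offsets in Theorem \ref{thm:code}
cannot be avoided. We use a form of Dueck's channel \cite{Dueck} and
adapt his example to an arbitrary offset. Source 1 sends two bits
$(V,V')$, source 2 sends one bit $X_2$, and every destination receives
\begin{equation}\label{eq:dueck}
Y=\big(V,\ X_2,\ V'\cdot\mathbf 1\{V=X_2\}\big).
\end{equation}
For uniform inputs, the bounds on $R_1$, $R_2$ and $R_1+R_2$ in
Corollary \ref{cor:uniform}(a) are $3/2$, $1$ and $5/2$.

\begin{theorem}\label{thm:lower}
On the channel (\ref{eq:dueck}), for any delay system, every code with
$R_1\ge1.3$ and $R_2\ge0.9$ has $P_{\max}\ge\rho_L/2$. This holds even
if the destinations know the offsets.
\end{theorem}

\begin{IEEEproof}
Choose $m$ and $c$ with $\Pr\{D_{1m}-D_{2m}=c\}=\rho_L$. Let each
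source $n$ repeat one message $j_n$ in all blocks. If $d_1-d_2=c$, the
output is periodic. The period starting at slot $d_1$ is a function of
$(j_1,j_2)$, and this function is the same for all such $d$. We claim
that it is not injective.

Suppose it is. Let $\mathcal B$ be the set of codewords of source 2,
shifted cyclically to line up with those of source 1. Then
$|\mathcal B|\ge2^{0.9L}$. For $v\in\{0,1\}^L$, let $f(v)$ be the least
number of positions in which $v$ agrees with a member of $\mathcal B$.
When that member is sent, only $f(v)$ bits of $V'$ are revealed. Hence
at most $2^{f(v)}$ messages of source 1 have first component $v$.

Take $v$ uniform. Changing one bit of $v$ changes $f$ by at most 1, so
the bounded differences inequalities \cite{McDiarmid} give
\[
2^{-0.1L}\le\Pr\{f=0\}\le e^{-2(Ef)^2/L},
\qquad E[2^f]\le2^{Ef}e^{(\ln2)^2L/8}.
\]
The first yields $Ef\le0.187L$. By the second, source 1 has at most
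\[
2^LE[2^f]\le2^{(1+0.187+0.087)L}<2^{1.3L}
\]
messages, a contradiction.

Thus two distinct message pairs give identical outputs whenever
$d_1-d_2=c$. At each such $d$ at least one of them is decoded wrongly,
so their error probabilities sum to at least $\rho_L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
If the system is not diffuse, some fixed pair of sources has, for
infinitely many $L$, a relative offset value whose probability is
bounded away from zero. Give this pair the channel (\ref{eq:dueck}),
and give the other sources one-letter alphabets and rate zero. Theorem
\ref{thm:lower} shows that $(3/2,1)\notin\Cmax$.

On the other hand, it is known that for a two-source channel, every
rate pair strictly inside the region of one product input distribution
is achievable with average error tending to zero uniformly over the
offsets, by a decoder that does not know them
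\cite[Sec.~24.3]{EGK}, \cite[Sec.~4.2]{FK}. Hence $(3/2,1)\in\Cavg$.
\end{IEEEproof}

As an example, take the rates $(1.4,0.95)$ on the channel
(\ref{eq:dueck}). With synchronous sources, every code has
$P_{\max}\ge1/2$. In either setting of Corollary \ref{cor:uniform}, the
least possible $P_{\max}$ is $\Theta(1/b_L)$. In the model of \cite{SE}
it is therefore $\Theta(1/L)$.

\section{Discussion}

Under the average-error criterion, offsets that are uniform over a
codeword cost the sources the ability to share time. Under the
maximal-error criterion they also bring a benefit, because no fixed
choice of messages can be badly aligned at more than a few relative
offsets. Offsets with an unbounded but sublinear range give the benefit
without the cost.

The averaging over offsets is essential: by Theorem \ref{thm:lower},
one cannot in general maximize over both messages and offsets without
losing rate. Our results do not determine $\Cmax$ for delay systems
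that are not diffuse, which include the synchronous channel. They
concern the Shannon capacity region only, and leave open its relation
to the stable throughput region discussed in \cite{SE}.

\appendices

\section{Averages over offsets}\label{app:avg}

This appendix shows that arbitrary interference, averaged over
sufficiently many offsets, has a short approximate description. The
random sampling in the proof follows Katz and Trevisan \cite{KT}.

Fix a source $n$, finite sets $\mathcal A$ and $\mathcal Z_k$
($k\ne n$), and constants $B,\tau>0$. A {\it score} $(d,g)$ consists of
an offset vector $d$ and functions
\[
g_i:\mathcal A\times\prod_{k\ne n}\mathcal Z_k\to[-B,B],\qquad0\le i<L .
\]
An {\it interference array} $z$ has entries $z_k(i)\in\mathcal Z_k$ for
$k\ne n$ and $i\in\mathbb Z$. A score and an array define a table
\[
g_i^z(a)=g_i\big(a,(z_k(i+d_n-d_k))_{k\ne n}\big).
\]

\begin{lemma}\label{lem:avg}
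There is an integer $K_0$, depending only on $N$, $B$, $\tau$ and the
sizes of the finite sets, such that the following holds. For every $L$
and every finite family $\mathcal G$ of scores there is a set
$\mathcal F$ of at most $|\mathcal G|^{K_0}2^{\tau L}$ tables, each an
average of tables $g^z$ of scores in $\mathcal G$, with this property.
Suppose that $(a_i)\in\mathcal A^L$ and $\lambda\in\mathbb R$ satisfy
\begin{equation}\label{eq:hyp}
\sum_iF_i(a_i)\le(\lambda-\tau)L\qquad\text{for all }F\in\mathcal F .
\end{equation}
Then for every $z$ there is a set $\Delta$ of at most $NK_0$ integers
such that $\sum_ig_i^z(a_i)\le\lambda L$ for every
$(d,g)\in\mathcal G$ with $d_n-d_k\notin\Delta$ for all $k\ne n$.
\end{lemma}

\begin{IEEEproof}
Call scores $(d^l,g^l)$, $l=1,\dots,r$, {\it spread} if for each
$k\ne n$ the $r$ differences $d_n^l-d_k^l$ are distinct. Fix $K_0$
spread scores from $\mathcal G$, and let $F^z$ be the average of their
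tables. It depends only on the entries $z_k(i)$ with $-L<i<2L$, of
which there are at most $3NL$.

Let $\Gamma$ contain each of these entry positions independently with
probability $p<1/6$. For given $i$ and $l$, let $\chi_{il}$ indicate
that $\Gamma$ contains all $N-1$ positions $(k,i+d_n^l-d_k^l)$,
$k\ne n$. Since the scores are spread, the $\chi_{il}$ are independent
over $l$ for fixed $i$. Hence
\[
\widehat F_i(a)=\frac1{K_0p^{N-1}}\sum_l\chi_{il}\,(g^l)_i^z(a)
\]
has mean $F_i^z(a)$ and variance at most $B^2/(K_0p^{N-1})$. By
Markov's inequality, for each $z$ there is a choice of $\Gamma$ with
\[
|\Gamma|\le9NLp,\qquad
\sum_{i,a}|\widehat F_i(a)-F_i^z(a)|\le\frac{3L|\mathcal A|B}{\sqrt{K_0p^{N-1}}}.
\]
The table $\widehat F$ is determined by $\Gamma$ and the entries of $z$
on $\Gamma$. The number of such descriptions is at most
$2^{3NLh_b(3p)}(\max_k|\mathcal Z_k|)^{9NLp}$, where $h_b$ is the
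binary entropy function. Choose $p$ so that this number is at most
$2^{\tau L}$, and then $K_0$ so that the error above is at most
$\tau L/2$. For each description that occurs, select one array $z^*$
having it. Every $z$ then has a selected $z^*$ with
$\sum_{i,a}|F_i^z(a)-F_i^{z^*}(a)|\le\tau L$. Let $\mathcal F$ consist
of the tables $F^{z^*}$ obtained from all spread $K_0$-tuples.

Now assume (\ref{eq:hyp}) and fix $z$. Call a score bad if
$\sum_ig_i^z(a_i)>\lambda L$. If $K_0$ bad scores were spread, their
average would satisfy $\sum_iF_i^z(a_i)>\lambda L$, and $F^{z^*}$ would
violate (\ref{eq:hyp}). So a maximal spread family of bad scores has
fewer than $K_0$ members. By maximality, every bad score shares some
difference $d_n-d_k$ with a member. Let $\Delta$ be the set of the
members' differences.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:code}}\label{app:code}

All constants below depend only on the channel, $R$ and $\gamma$, and
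all estimates are uniform in $P$. We assume that $\mathcal N_+$ is
nonempty and ignore destinations with no admissible offset, since
otherwise there is nothing to prove. We extend $W_m(y|\cdot)$
multilinearly, so that each argument may be a real vector indexed by
$\mathcal X_n$. Put $\sigma=\gamma/16$.

\subsection{Pilot signs}

We first add to the profile a weak pattern from which the offsets can
be estimated. Call source $n$ {\it visible} at $m$ if $W_m$ depends on
$x_n$. Admissibility implies that all sources in $\mathcal N_+$ are
visible.

For each visible $n$, choose a maximal set $S=S_{nm}$ containing $n$
such that $W_m(y|\nu_S,x_{S^c})\ne0$ for some $y$, some $x_{S^c}$ and
some zero-sum vectors $\nu_k$, $k\in S$. Fix such a $y=y_{nm}$. By
maximality, for all zero-sum $\nu_k$ the quantity
\[
w_{nm}=W_m(y_{nm}|\nu_S,x_{S^c})
\]
does not depend on $x_{S^c}$. Each $w_{nm}$ is a nonzero homogeneous
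polynomial in the $\nu_k$. We can therefore choose arbitrarily small
zero-sum vectors $\nu_1,\dots,\nu_N$ with $w=\min|w_{nm}|>0$.

For signs $\pi_{n,i}\in\{-1,1\}$, with $i$ read modulo $L$, put
\[
Q_{n,i}(x)=(1-\eta)P_{n,i}(x)+\eta/|\mathcal X_n|+\pi_{n,i}\nu_n(x).
\]
Mutual information is uniformly continuous in the input laws. So we can
take $\eta>0$, and then the $\nu_n$, small enough that for all signs
$Q$ is a profile whose entries are at least some constant $\kappa>0$,
and
\begin{equation}\label{eq:margin}
I_{m,S}(Q,d)\ge R(S)+8\sigma
\end{equation}
for admissible $d$ and nonempty $S\subseteq\mathcal N_+$.

At a given destination, write $Y_s$ for the output in slot $s$. A
{\it statistic} is a sum over slots of functions of the input vector
and the output in that slot. Its {\it conditional mean} is its
expectation over the noise, given the inputs. Its {\it nominal mean} at
offset $d$ is its expectation when the inputs in slot $s$ are
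independent with laws $Q_{n,s-d_n}$. The pilot statistics are
\begin{equation}\label{eq:pilot}
Z_{nm}(e)=\sum_{s=0}^{L-1}\mathbf 1\{Y_s=y_{nm}\}\prod_{k\in S_{nm}}\pi_{k,s-e_k},
\qquad e\in\{0,\dots,L-1\}^{S_{nm}}.
\end{equation}

Choose the signs independently and uniformly. If $e=d_{S_{nm}}$, the
nominal mean of $Z_{nm}(e)$ has expectation $Lw_{nm}$. Otherwise it has
expectation $0$, because each term contains a sign that occurs in it
only once. Each sign affects at most two terms. By the bounded
differences inequality and a union bound over $n,m,d,e$, for large $L$
we can fix the signs so that all these nominal means are within $wL/8$
of their expectations. The profile $Q$ is fixed from now on.

\subsection{Codebooks and decoders}

Give source $n$ a random codebook of $2\lceil2^{LR_n}\rceil$ codewords,
with independent symbols $x_n(j,i)\sim Q_{n,i}$. Half of them will be
discarded later. We identify a codeword with its label $(n,j)$ and a
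symbol with its label $(n,j,i)$.

Let $A=\sum_n\log|\mathcal X_n|$ and fix an integer
$T\ge N(1+A/(4\sigma))$. For $1\le r\le T$ let
\[
\mathcal W_r=\{s:-(r-1)L\le s<(r+1)L\}.
\]
At any offset, this window contains all slots of the blocks with
$|t|<r$ and meets only blocks with $|t|\le r$. Choose $\beta>0$ smaller
than every positive channel entry and such that
$(1+\beta)^{2T}\le2^\sigma$. Put
\[
\theta=\min\Big\{\frac w4,\ \frac{\sigma}{2T(N+1)}\Big\}.
\]
Given $m$, $d$, a slot $s$ and a nonempty $S\subseteq\mathcal N_+$,
write $Q_S=(Q_{k,s-d_k})_{k\in S}$ and define
\[
\iota_{s,S}(x,y)=\log\max\Big\{\beta,\ \frac{W_m(y|x)}{W_m(y|Q_S,x_{S^c})}\Big\},
\]
with $0/0=0$. Put $\iota_{s,\emptyset}=0$. These functions are bounded
in absolute value by a constant $B\ge1$, and
\begin{equation}\label{eq:norm}
\sum_{x_S}Q_S(x_S)\,2^{\iota_{s,S}(x,y)}\le1+\beta
\qquad\text{for all }x_{S^c},y .
\end{equation}
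The truncation at $\beta$ has no effect when $W_m(y|x)>0$. Hence the
nominal mean $I_{s,S}$ of $\iota_{s,S}$ is the mutual information
$I(X_S;Y|X_{S^c})$ in slot $s$ under $Q$. It is periodic in $s$ with
period $L$, and submodular in $S$ because the inputs are independent.

Destination $m$ decodes in two steps. First, for each visible $n$ it
finds an $e$ maximizing $|Z_{nm}(e)|$ and takes $e_n$ as its estimate
of $d_n$. The offsets of invisible sources affect neither
$\iota_{s,S}$ nor $I_{s,S}$ and are not needed.

Second, it examines all {\it hypotheses} $h$, that is, all assignments
of codewords to the blocks with $|t|\le T$, repetitions allowed. Using
the estimated offsets, it forms the input vectors $x^h(s)$ and
{\it accepts} $h$ if
\begin{equation}\label{eq:test}
\sum_{s\in J}\iota_{s,S}(x^h(s),Y_s)\ge\sum_{s\in J}I_{s,S}-\theta L
\end{equation}
for every interval $J\subseteq\mathcal W_T$ and every
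$S\subseteq\mathcal N_+$. It outputs the messages with $t=0$ of the
first accepted hypothesis in some fixed order. We call the blocks with
$|t|\le1$ {\it central}.

\subsection{Expurgation}

\begin{lemma}\label{lem:exp}
There is a constant $K_1$ such that, with probability tending to 1,
half of each codebook can be retained so that the following hold for
every $m$ and every array $\bj$ of retained codewords.
\begin{enumerate}
\item[(i)] There is a set $\Delta$ of at most $K_1$ integers such that,
if all differences $d_n-d_k$ ($n\ne k$) avoid $\Delta$, then each
statistic (\ref{eq:pilot}), and each left side of (\ref{eq:test}) for
the true hypothesis and offsets, has conditional mean within
$\theta L/2$ of its nominal mean.
\item[(ii)] Let $h$ be an assignment of codewords to the central blocks
that differs from $\bj$ in block $(n,0)$, where $n\in\mathcal N_+$.
There is a set $\Delta$ of at most $K_1$ integers such that, if all
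these differences avoid $\Delta$, then
\begin{equation}\label{eq:pair}
\sum_{s=d_n}^{d_n+L-1}\iota_{s,\{n\}}(x^h(s),Y_s)
\end{equation}
has conditional mean at most $L(R_n+4\sigma)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Counting all $m$ and $d$, there are $L^{O(1)}$ statistics. Write
the conditional mean of one of them as $\sum_s\psi_s(x(s))$, where
$|\psi_s|\le B$ and $\psi_s=0$ outside $\mathcal W_T$. Extend $\psi_s$
multilinearly and abbreviate $Q_{k,s-d_k}$ to $Q_k$. The difference
from the nominal mean telescopes to
\[
\sum_n\sum_s\big[\psi_s(Q_{<n},x_n(s),x_{>n}(s))-\psi_s(Q_{\le n},x_{>n}(s))\big].
\]
Split the inner sum according to the block $(n,t)$ containing $s$. Each
of the $N(2T+1)$ resulting sums has the form $\sum_ig_i^z(a_i)$. Here
$a_i=x_n(j_n^t,i)$, and $z_k(i)$ is the symbol that source $k$ sends at
time $tL+i$ on its own clock. Neither $(a_i)$ nor $z$ depends on $d$.
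The score $(d,g)$ does not depend on the codebook, is bounded by $2B$,
and satisfies $\sum_aQ_{n,i}(a)g_i^z(a)=0$ for all $i$ and $z$.

Put $\lambda=\theta/(2N(2T+1))$. For each $n$, apply Lemma
\ref{lem:avg} to all these scores and their negatives, with $\tau$ so
small that $\tau\le\lambda/2$ and $\tau\ln2<\lambda^2/(32B^2)$. Mark a
codeword $(n,j)$ if $\sum_iF_i(x_n(j,i))>\lambda L/2$ for some
$F\in\mathcal F$. Each $F$ is an average of tables $g^z$, so its rows
have mean zero and are bounded by $2B$. By Hoeffding's inequality, a
codeword is marked with probability at most
\[
L^{O(1)}2^{\tau L}e^{-\lambda^2L/(32B^2)}\to0 .
\]
For an unmarked codeword, Lemma \ref{lem:avg} bounds the sum for its
block by $\lambda L$ in absolute value, for all the statistics at once,
unless some difference lies in a set of bounded size. Let $\Delta$ be
the union of these sets over the blocks.

(ii) Let $j=j_n^0$, and let $j'\ne j$ be the entry of $h$ in block
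$(n,0)$. Take $a_i=(x_n(j,i),x_n(j',i))$. Let $z_k(i)$ be the pair
formed by the true and the hypothesized symbol of source $k$ at time
$i$ on its own clock. Only $-L<i<2L$ matters, and these times lie in
central blocks. The conditional mean of (\ref{eq:pair}) is
$\sum_ig_i^z(a_i)$, where
\[
g_i\big((a,a'),(\zeta,\zeta')\big)
=\sum_yW_m(y|a,\zeta)\,\iota_{i+d_n,\{n\}}\big((a',\zeta'),y\big).
\]
There is one such score for each $m$ and $d$. By (\ref{eq:norm}) and
the convexity of $t\mapsto2^t$, every table $g^z$, and hence every
average $F$ of such tables, satisfies
\[
\sum_{a'}Q_{n,i}(a')\,2^{F_i(a,a')}\le1+\beta\qquad\text{for all }i,a .
\]
Apply Lemma \ref{lem:avg} with $\tau=\sigma$ and $\lambda=R_n+4\sigma$.
Mark $(n,j)$ if
\[
\sum_iF_i\big(x_n(j,i),x_n(j',i)\big)>L(R_n+3\sigma)
\]
for some $j'\ne j$ and some $F\in\mathcal F$. Condition on codeword $j$
and apply Markov's inequality to the exponential of this sum. The
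probability of marking is at most
\[
4\cdot2^{LR_n}\cdot L^{O(1)}2^{\sigma L}\cdot(1+\beta)^L\,2^{-L(R_n+3\sigma)}
\le L^{O(1)}2^{-\sigma L}.
\]
For unmarked $j$, Lemma \ref{lem:avg} gives (ii).

Each codeword is marked with probability $o(1)$. By Markov's
inequality, with probability tending to 1 at least half of each
codebook is unmarked.
\end{IEEEproof}

\subsection{Short lists}

Lemma \ref{lem:exp}(ii) excludes a few relative offsets for each wrong
hypothesis. We next show that only a bounded number of wrong central
assignments matter, and that the same ones serve for all offsets. In
this subsection the tests (\ref{eq:test}) use the true offsets and the
full codebooks.

\begin{lemma}\label{lem:list}
There is a constant $K_2$ such that, with probability tending to 1, the
codebooks have the following property. For every $m$ and $\bj$ there is
a list $\mathcal L$ of at most $K_2$ codewords such that, at every
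admissible $d$, the probability that some accepted hypothesis has a
codeword outside $\mathcal L$ in a central block is at most
$2^{-\sigma L/2}$.
\end{lemma}

\begin{IEEEproof}
Only the $H=N(2T+1)$ blocks with $|t|\le T$ matter, so there are
$2^{O(L)}$ arrays $\bj$ to consider. Represent the noise at $m$ by
independent outputs $Y_s(x)\sim W_m(\cdot|x)$, one for each slot and
input vector. Independently of the codebooks, draw
$\lceil2^{\sigma L}\rceil$ samples of this noise for each $m$. A
{\it trial} is a pair formed by an admissible $d$ and a sample. Let
$\mathcal L(m,\bj)$ be the set of codewords that occur in a central
block of a hypothesis accepted in some trial when $\bj$ is sent.

{\it Step 1: a long list yields disjoint hypotheses.} Let $q$ be a
constant, chosen in Step 3. Suppose $|\mathcal L(m,\bj)|>K_2$. Then
more than $K_2/(3N)$ accepted hypotheses have distinct codewords in one
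and the same central block. The set of codewords used by a hypothesis
has size at most $H$, and any one such set comes from at most $H$ of
these hypotheses.

The sunflower lemma \cite{ER} says that every sufficiently large family
of sets of size at most $H$ contains a prescribed number of sets whose
pairwise intersections are all equal. So if $K_2$ is large enough in
terms of $q$ and $H$, we find $q+3H$ of the hypotheses whose sets have
a common pairwise intersection. Let $\Omega$ consist of this
intersection, the transmitted codewords, and the codewords of the
sources outside $\mathcal N_+$. Then $|\Omega|\le2H+2N\le3H$.

Call the codewords outside $\Omega$ {\it fresh}. Drop the at most $3H$
hypotheses whose codeword in the chosen block lies in $\Omega$. At
least $q$ hypotheses remain. Their sets of fresh codewords are
disjoint, and each has a fresh codeword in a central block.

{\it Step 2: each of these hypotheses passes a demanding test.} Fix one
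of them, $h$, and a trial in which it is accepted. Let $\ell(r)$ count
the distinct fresh codewords in its blocks with $|t|\le r$, so that
$\ell(1)\ge1$. If $\ell(r)=\ell(r-1)$ for some $2\le r\le T$, fix such
an $r$. Otherwise $\ell(T)\ge T$, and we take $r=T$. Let $\ell_n$ be
the number of these $\ell(r)$ codewords that belong to source $n$, and
put $R_h=\sum_n\ell_nR_n$.

For $s\in\mathcal W_r$, let $S(s)$ be the set of sources whose input
under $h$ in slot $s$ is a symbol $(n,j,i)$ of a fresh codeword, and
this symbol has not occurred earlier in $\mathcal W_r$. We claim that
\begin{equation}\label{eq:info}
\sum_{s\in\mathcal W_r}I_{s,S(s)}\ge L(R_h+8\sigma).
\end{equation}

Suppose first that $\ell(r)=\ell(r-1)$. Then every symbol of the
counted codewords occurs in $\mathcal W_r$. In each residue class of
slots modulo $L$, source $n$ therefore belongs to exactly $\ell_n$ of
the sets $S(s)$. Within a class, repeatedly replace two incomparable
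sets by their union and intersection. By submodularity this does not
increase the sum in (\ref{eq:info}). The process ends, since the sum of
the squared set sizes increases. It ends with the chain
$S_l=\{n:\ell_n\ge l\}$, $l\ge1$. Summing over the classes and using
(\ref{eq:margin}), we find that the left side of (\ref{eq:info}) is at
least
\[
L\sum_{l\ge1}I_{m,S_l}(Q,d)\ge L\big(R_h+8\sigma\max_n\ell_n\big),
\]
which proves the claim in this case.

In the other case, only codewords confined to the blocks $t=\pm T$ can
have symbols missing from $\mathcal W_T$. Each class thus misses at
most two symbols per source. Add a singleton set $\{n\}$ for each
missing symbol of source $n$. This adds at most $2AL$ to the sum, and
the preceding argument then applies. Since $\max_n\ell_n\ge T/N$, the
left side of (\ref{eq:info}) is at least $L(R_h+8\sigma T/N-2A)$. The
claim follows from the choice of $T$.

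The set $S(s)$ can change only at slots congruent modulo $L$ to $0$ or
to some $d_n$. It is therefore constant on each of at most $2T(N+1)$
intervals. Adding the tests (\ref{eq:test}) for these intervals gives
\begin{equation}\label{eq:witness}
\sum_{s\in\mathcal W_r}\iota_{s,S(s)}(x^h(s),Y_s)\ge L(R_h+7\sigma).
\end{equation}

{\it Step 3: $q$ disjoint hypotheses are unlikely to pass.} Fix $m$,
$\bj$ and $\Omega$. Condition on the noise samples and on the codewords
in $\Omega$. This fixes the outputs in every trial. The event
(\ref{eq:witness}) is specified by a trial, the integer $r$, and the
restriction of $h$ to $|t|\le r$. Reveal the fresh symbols in the order
in which they occur in $\mathcal W_r$. Those revealed in slot $s$ are
exactly the inputs of the sources in $S(s)$. By (\ref{eq:norm}),
\[
E\Big[2^{\sum_s\iota_{s,S(s)}(x^h(s),Y_s)}\Big]\le(1+\beta)^{2TL}\le2^{\sigma L},
\]
so (\ref{eq:witness}) has probability at most $2^{-L(R_h+6\sigma)}$.

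For each of the boundedly many choices of $r$ and $(\ell_n)$ there are
$O(2^{LR_h})$ restrictions of $h$, and there are
$O(L^N2^{\sigma L})$ trials. The probabilities of all the events
(\ref{eq:witness}) thus sum to at most $2^{-4\sigma L}$ for large $L$.
Events with disjoint sets of fresh codewords are conditionally
independent. So the probability that $q$ of them with disjoint sets all
occur is at most $2^{-4q\sigma L}$.

There are at most $2^{CL}$ choices of $(m,\bj,\Omega)$, where the
constant $C$ does not depend on $q$. Choose $q>C/(4\sigma)$, and then
$K_2$ as in Step 1. With probability tending to 1, all the lists
$\mathcal L(m,\bj)$ have size at most $K_2$.

{\it Step 4: from samples to probabilities.} This step is in the manner
of \cite{Ahlswede78}. Condition on the codebooks. For each $m$, $\bj$,
admissible $d$ and list $\mathcal L$ of size at most $K_2$, consider
the set of noise values for which some accepted hypothesis has a
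central codeword outside $\mathcal L$. There are $2^{O(L)}$ such sets.
One whose probability exceeds $2^{-\sigma L/2}$ is missed by all the
samples with probability at most $\exp(-2^{\sigma L/2})$. So with
probability tending to 1, each of these sets that contains no sample
has probability at most $2^{-\sigma L/2}$. For
$\mathcal L=\mathcal L(m,\bj)$ the set contains no sample, by
definition.
\end{IEEEproof}

\subsection{The error probability}

For large $L$, fix codebooks satisfying Lemmas \ref{lem:exp} and
\ref{lem:list}. Keep only the retained codewords, both for transmission
and in the decoders. The resulting code is deterministic and has rates
$R$. Removing hypotheses preserves the conclusion of Lemma
\ref{lem:list}.

Fix $m$ and $\bj$, with list $\mathcal L$. There are at most $K_2^{3N}$
central assignments with retained codewords from $\mathcal L$. For each
one that differs from $\bj$ at $t=0$, choose a block $(n,0)$ where it
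differs. Then $n\in\mathcal N_+$, since the other sources have one
message. Let $\Delta$ be the union of the corresponding sets from Lemma
\ref{lem:exp}(ii) and the set from Lemma \ref{lem:exp}(i). Its size is
at most $K=K_1(1+K_2^{3N})$.

Let $d$ be admissible, with all differences outside $\Delta$. Consider
the statistics in Lemma \ref{lem:exp}(i) and the sums (\ref{eq:pair})
just chosen. There are $L^{O(1)}$ of them, and each is a sum of at most
$2TL$ independent terms bounded by $B$. By Hoeffding's inequality, all
are within $\theta L/2$ of their conditional means, except with
exponentially small probability. When they are, three things follow.
\begin{enumerate}
\item Each $Z_{nm}(e)$ is within $\theta L+wL/8\le3wL/8$ of $Lw_{nm}$
if $e=d_{S_{nm}}$, and of $0$ otherwise. So the offsets of all visible
sources are estimated correctly.
\item The true hypothesis passes all the tests (\ref{eq:test}).
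\item Every hypothesis whose central codewords lie in $\mathcal L$ and
which is wrong at $t=0$ is rejected. Its sum (\ref{eq:pair}) is at most
$L(R_n+4\sigma+\theta/2)$, whereas (\ref{eq:margin}) and
(\ref{eq:test}) require at least $L(R_n+8\sigma-\theta)$.
\end{enumerate}
By Lemma \ref{lem:list}, a hypothesis with a central codeword outside
$\mathcal L$ is accepted with probability at most $2^{-\sigma L/2}$.
The error probability at destination $m$ is therefore at most
$2^{-\delta L}$, for a constant $\delta>0$ and all large $L$. This
proves Theorem \ref{thm:code}.

\end{document}
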